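\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Cons}{\mathrm{Cons}}

\begin{document}
\begin{center}
{\large\textbf{A Complexity Dichotomy for All Three-valued Logics}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
\textbf{Abstract:} We classify the complexity of every logic determined by a three-element matrix with finitely many connectives. Whatever the truth tables and the designated values, the problem of whether a formula follows from a finite set of premisses is either solvable in polynomial time or coNP-complete, and an alternative which holds can be computed from the tables. No particular connective or truth constant is assumed to be definable. This extends the two-valued theorem of Beyersdorff, Meier, Thomas and Vollmer to a setting in which no list of clones is available. It covers the logics formalised by the bisequent calculi of Indrzejczak and Petrukhin under both standard notions of consequence, preservation of truth and preservation of non-falsity.

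\smallskip
\textbf{Keywords:} Three-valued Logic, Logical Matrix, Consequence Relation, Dichotomy Theorem, Constraint Satisfaction, Bisequent Calculus
\end{quote}

\section{Introduction}\label{Intro}

This paper determines how difficult it is to decide consequence in an arbitrary three-valued logic. Indrzejczak and Petrukhin \cite{IP} showed how the rules of a cut-free bisequent calculus can be read off any three-valued truth table. Proof search from the root $\Gamma\Rightarrow\varphi\mid\;\Rightarrow$ then decides the logic with one designated value, and proof search from $\Rightarrow\;\mid\Gamma\Rightarrow\varphi$ decides the logic with two. Thus a single procedure serves for all these logics. In general it takes exponential time.

When can one do better, and how many levels of difficulty are there? We prove that, up to polynomial time, there are at most two.

\begin{theorem}[Dichotomy]\label{Main}
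Let $M$ be a matrix with at most three values and finitely many connectives. The problem of deciding, for a finite set of formulae $\Gamma$ and a formula $\varphi$, whether $\Gamma\models_M\varphi$ is either in P or coNP-complete. There is an algorithm which, given $M$, names an alternative that holds.
\end{theorem}

The closest earlier result concerns two values. Following Lewis's classification of satisfiability \cite{Lewis}, Beyersdorff, Meier, Thomas and Vollmer \cite{BMTV} proved that consequence in a fragment of classical logic is in P if all connectives are definable from the constants and just one of $\wedge,\vee,\oplus$, and is coNP-complete otherwise. Their proof runs through Post's list of Boolean clones \cite{Post}. On three elements there are continuum many clones \cite{JM}, so this method is not available. We know of no earlier classification covering all three-valued matrices.

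Related classifications exist for constraint satisfaction problems (CSPs), first on three elements \cite{Bulatov06} and then on all finite sets \cite{Bulatov17,Zhuk}, and for quantified constraints on three elements with constants \cite{ZM}. We use the CSP dichotomy, but consequence differs from a CSP in three ways. Premisses have unbounded length, and there need be no equivalence connective with which to abbreviate their subformulae. Only one formula is to be refuted, and there need be no disjunction with which to merge several. Finally, the language need not have names for the values. Differences of this kind matter: for single equations over finite algebras \cite{IK} there are problems of intermediate complexity, subject to hypotheses on running time and circuit size \cite{IKK}.

Our proof replaces the list of clones by the list of the five partial orders on three points. Its two main tools work for any finite number of values. The first is a hardness theorem in which the premisses are slightly altered copies of the conclusion, so that no names are needed. The second shows that certain canonical ways of refuting a formula are either few enough to be listed or numerous enough for the hardness theorem to apply.

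Section \ref{Logics} fixes the terminology. Section \ref{Conditions} deals with long premisses and with names. Sections \ref{Forks} and \ref{Markings} develop the two tools, and Section \ref{Dichotomy} proves Theorem \ref{Main}. Section \ref{Comments} gives examples, and Section \ref{Conclusion} describes the limits of the result.

\section{Logics}\label{Logics}

A \emph{matrix} $M=\langle\mathfrak A,D\rangle$ consists of an algebra $\mathfrak A$ with a finite universe $A$ and finitely many operations, and a set $D\subseteq A$ of designated values. A formula is \emph{true} under a valuation if its value is in $D$, and \emph{false} otherwise. A \emph{model} of $\Gamma$ is a valuation making all of $\Gamma$ true. A \emph{countermodel} to $(\Gamma,\varphi)$ is a model of $\Gamma$ making $\varphi$ false. We write $\Gamma\models_M\varphi$ if there is no countermodel, and $\Cons(M)$ for the corresponding decision problem. Formulae are written out as strings, and reductions are polynomial-time many-one reductions. Clearly $\Cons(M)$ is in coNP. We call $M$ \emph{hard} if $\Cons(M)$ is coNP-complete and \emph{tractable} if it is in P.

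A \emph{term} is built like a formula but may also contain names for elements of $A$. Names do not belong to the logic. Our algorithms may use them, but our reductions must eliminate them. We shall often combine several terms by means of a fixed binary term. This is always done along a balanced binary tree, so that the result has polynomial length.

Put $a\leq b$ iff $p(a)\in D$ implies $p(b)\in D$ for every unary term $p$. This is the syntactic preorder of automata theory, and its symmetric part is the Leibniz congruence of $M$. All terms are monotone with respect to $\leq$, and $D$ is upward closed. Factoring by the Leibniz congruence does not change $\models_M$. \emph{From now on we assume that $M$ is reduced}, that is, that $\leq$ is a partial order. Since unary terms define only finitely many functions, for each $a$ there is a fixed finite set $P_a$ of unary terms such that
\begin{equation}\label{Up}
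x\geq a\quad\text{iff}\quad p(x)\in D\text{ for all }p\in P_a.
\end{equation}

For $B\subseteq A$, a valuation is \emph{$B$-valued} if it maps the variables into $B$. The set $B$ need not be a subalgebra. Let $\Pos(B)$ be the set of all relations $\{\bar b\in B^n: t(\bar b)\in D\}$, where $t$ is a term.

An operation \emph{preserves} a relation if the relation is closed under its coordinatewise application. An operation $f$ of arity $k\geq2$ is \emph{cyclic} if $f(x_1,\ldots,x_k)=f(x_2,\ldots,x_k,x_1)$, and \emph{idempotent} if $f(x,\ldots,x)=x$. We use the following known facts.

\begin{itemize}
\item[(F1)] If a finite set of relations on a finite set $B$ is preserved by a cyclic operation, its CSP is in P. If, for some prime $k>|B|$, it is preserved by no cyclic operation of arity $k$, its CSP is NP-complete \cite{BJK,BK,Bulatov17,Zhuk}.
\item[(F2)] A Boolean clone containing both constants, but not both $\wedge$ and $\vee$, consists only of conjunctions and constants, only of disjunctions and constants, or only of affine functions \cite{Post}.
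\item[(F3)] An idempotent Boolean operation which is not a projection generates $\wedge$, $\vee$, the ternary majority operation, or $x\oplus y\oplus z$ \cite{Post}.
\end{itemize}

A possibly infinite set of relations on at most three elements is called \emph{cyclic} if one cyclic operation of arity $5$ preserves all its members. There are finitely many such operations. Hence, by (F1), a set which is not cyclic has a finite subset whose CSP is NP-complete.

\section{Premisses and Names}\label{Conditions}

We first show that the length of premisses causes no difficulty. The proof passes to sets of values, a device familiar from \cite{FV}. It works in any finite algebra.

\begin{lemma}\label{Solve}
Let $B\subseteq A$ and let $\mathcal D$ be a family of subsets of $A$. Suppose that a cyclic operation $f$ on $B$ preserves $\{\bar b\in B^n:t(\bar b)\in X\}$ for all terms $t$ and all $X\in\mathcal D$. Consider finite systems of conditions $t\in X$ and $p\in Y$, where $t$ is a term, $X\in\mathcal D$, $p$ is a variable, and $Y\subseteq B$ is preserved by $f$. The existence of a $B$-valued solution is decidable in polynomial time. If $f$ is idempotent, a solution can also be found in polynomial time.
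\end{lemma}

\begin{proof}
Let $f$ have arity $k$, and let $T$ be the subalgebra of $\mathfrak A^{k+1}$ generated by the graph of $f$ and the constant tuples. It is invariant under cyclic shifts of the first $k$ coordinates. Its elements have the form $(h_1(t),\ldots,h_k(t),h(t))$, where $t$ is a term, the $h_i$ are $B$-valued, and $h(p)=f(h_1(p),\ldots,h_k(p))$ for each variable $p$. So if the first $k$ coordinates of an element of $T$ lie in some $X\in\mathcal D$, the last does too.

Extend $f$ to the disjoint union of $B$ and the power set of $A$ by
\[f(Z_1,\ldots,Z_k)=\{a:(a_1,\ldots,a_k,a)\in T\text{ for some }a_1\in Z_1,\ldots,a_k\in Z_k\},\]
giving the value $\varnothing$ to tuples which mix elements and sets. The extension is cyclic. It preserves each of the following finitely many relations, in which $b$ ranges over $B$ and $Z,Z_i$ range over subsets of $A$:
\[b\in Y,\qquad b\in Z,\qquad Z\subseteq X,\qquad c(Z_1,\ldots,Z_n)\subseteq Z.\]
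Here $Y$ and $X$ are fixed sets as in the statement, and $c$ is a connective or a name, applied to sets elementwise. The second relation is preserved because $T$ contains the graph of $f$. The third is preserved by the preceding paragraph. The fourth is preserved because $T$ is a subalgebra containing the constant tuples.

Given a system, introduce an unknown $Z_s$ for each subterm $s$. Require $p\in Z_p$ for variables and $c(Z_{s_1},\ldots,Z_{s_n})\subseteq Z_s$ for $s=c(s_1,\ldots,s_n)$, and replace each condition $t\in X$ by $Z_t\subseteq X$. A solution $h$ of the old system solves the new one with $Z_s=\{h(s)\}$. Conversely, in a solution of the new system the value of each $s$ belongs to $Z_s$, by induction on $s$. Now apply (F1). If $f$ is idempotent it preserves singletons, so we can fix the variables one at a time.
\end{proof}

We turn to the elimination of names. For a valuation $g$ of a finite set $V$ of variables, let $\Th(g)$ be the set of formulae in $V$ which are true under $g$. Let $\Delta_g\subseteq\Th(g)$ be a finite set containing one formula for each truth table which occurs in $\Th(g)$. If $g(V)$ generates $\mathfrak A$, choose formulae $\tau_a$ with $g(\tau_a)=a$, and write $t^\tau$ for the result of replacing each name $a$ in $t$ by $\tau_a$.

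A \emph{key} is a pair $(g,\chi)$ such that $g(V)$ generates $\mathfrak A$, the formula $\chi$ in $V$ is false under $g$, and $\chi$ is true under every valuation $g'$ of $V$ with $\Th(g')\supsetneq\Th(g)$. Keys play a role similar to that of Jankov's characteristic formulae.

\begin{lemma}\label{Names}
Let $g(V)$ generate $\mathfrak A$ and let $h$ be a model of $\Delta_g$. Suppose that (i) the values $h(\tau_a)$ are pairwise distinct, or (ii) $(g,\chi)$ is a key and $\chi$ is false under $h$. Then some valuation $h'$ makes the same formulae true as $h$ and satisfies $h'(\tau_a)=a$ for all $a$.
\end{lemma}

\begin{proof}
Put $e(a)=h(\tau_a)$. Since $h$ is a model of $\Th(g)$, for every formula $\psi$ and every tuple $\bar a$,
\[\psi(\bar a)\in D\quad\text{implies}\quad\psi(e\bar a)\in D.\]
In case (i), $e$ is a permutation and $e^{-1}$ is a power of $e$, so the converse also holds. In case (ii), the converse holds by the definition of a key. Then $e(a)=e(b)$ implies that $\psi(a,\bar d)\in D$ iff $\psi(b,\bar d)\in D$ for all $\psi$ and $\bar d$, so $a=b$. Thus $e$ is again a permutation.

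For a connective $c$ we now have
\[\psi(e(c(\bar a)),e\bar d)\in D\quad\text{iff}\quad\psi(c(\bar a),\bar d)\in D\quad\text{iff}\quad\psi(c(e\bar a),e\bar d)\in D.\]
As $e$ is onto and $M$ is reduced, $e(c(\bar a))=c(e\bar a)$. So $e$ is an automorphism with $e(D)=D$, and we take $h'=e^{-1}\circ h$.
\end{proof}

We write $\iota$ for the valuation which sends a new variable $z_a$ to $a$, for each $a\in A$. For this valuation we take $\tau_a=z_a$.

\section{Hardness without Names}\label{Forks}

A \emph{fork} consists of tuples $\bar a,\bar b\in A^r$ and $\bar a',\bar b'\in A^s$, together with terms
\[F_m(\bar x_1,\bar y_1,\ldots,\bar x_m,\bar y_m)\qquad(m\geq1)\]
computable in time polynomial in $m$, with the following property. Whenever each block $(\bar x_i,\bar y_i)$ takes one of the values
\[\alpha=(\bar a,\bar a'),\qquad\beta=(\bar b,\bar b'),\qquad\gamma=(\bar b,\bar a'),\]
the term $F_m$ is true iff some block takes the value $\gamma$.

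To prove that forks imply hardness we use Label Cover. An instance is a bipartite graph with a map $\pi_e:L\to L$ for each edge $e=(v,w)$. A labelling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(v))=\ell(w)$. For every $\varepsilon>0$ there is a finite set $L$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labelling satisfies less than a fraction $\varepsilon$ of them \cite{ALMSS,Raz}. The scheme of coding labels by sets and decoding to short lists is taken from work on promise CSPs \cite{AGH,BBKO}.

\begin{theorem}\label{Fork}
Every finite matrix with a fork is hard.
\end{theorem}

\begin{proof}
Let $k=|A|^r$ and take Label Cover with $\varepsilon=1/k$. For each vertex $v$ and each $X\subseteq L$ introduce a block of variables $(\bar x_{v,X},\bar y_{v,X})$. For each edge $e=(v,w)$ and each $Y\subseteq L$, identify the blocks indexed by $(w,Y)$ and $(v,\pi_e^{-1}(Y))$.

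A \emph{test} $\sigma$ is a vertex $v$ with a family $(X_i,Y_i)_{i\in L}$ such that $X_i\subseteq Y_i\subseteq L$ and $i\in Y_i\setminus X_i$. The number of tests per vertex is constant. Take $F_m$ with one block for each pair $(\sigma,i)$, and fill that block with $(\bar x_{v,X_i},\bar y_{v,X_i})$. Replace each name $a$ by $z_a$ and call the result $\varphi$. For a test $\sigma$, obtain $\varphi_\sigma$ from $\varphi$ by replacing $\bar x_{v,X_i}$ with $\bar x_{v,Y_i}$ in block $(\sigma,i)$, for every $i\in L$. Let $\Gamma$ be the set of all $\varphi_\sigma$.

Suppose that $\ell$ satisfies all edges. Give $z_a$ the value $a$. Give the block indexed by $(v,X)$ the value $\beta$ if $\ell(v)\in X$, and $\alpha$ otherwise. This respects the identifications and makes $\varphi$ false. In $\varphi_\sigma$ every block has value $\alpha$, $\beta$ or $\gamma$, because $X_i\subseteq Y_i$, and block $(\sigma,\ell(v))$ has value $\gamma$. So we have a countermodel.

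Conversely, let $h$ be any countermodel, and put $f_v(X)=h(\bar x_{v,X})\in A^r$. Define
\[S_v=\{i\in L: f_v(X)\neq f_v(Y)\text{ whenever }X\subseteq Y\text{ and }i\in Y\setminus X\}.\]
If $S_v$ were empty, some test $\sigma$ at $v$ would have $f_v(X_i)=f_v(Y_i)$ for all $i$. Then $h(\varphi_\sigma)=h(\varphi)$, which is impossible. Also $|S_v|<k$: adding the members of $S_v$ to $\varnothing$ one at a time gives a chain of $|S_v|+1$ sets on which $f_v$ is injective. Finally, the identifications give $\pi_e(S_v)\subseteq S_w$ for every edge $e=(v,w)$.

Choose each $\ell(v)$ independently and uniformly from $S_v$. Every edge is satisfied with probability at least $1/k$. Hence some labelling satisfies at least that fraction of the edges.
\end{proof}

Note that the second half of the proof assumes nothing about the values of the $z_a$.

\begin{lemma}\label{Boolean}
Suppose that $M$ has no fork.
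\begin{enumerate}
\item If $B\subseteq A$ has two elements, the relations $\{\bar b\in B^n:t(\bar b)\in X\}$, where $X\subseteq A$ and $t$ is a term mapping $B^n$ into $B$, form a cyclic set.
\item If $B$ is a subalgebra with at most two elements, it is decidable in polynomial time whether an instance of $\Cons(M)$ has a $B$-valued countermodel.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The terms in question induce a clone on $B$ containing both constants. Since $M$ is reduced, we can write $B=\{a,b\}$ and choose a unary term $p$ with $p(a)\notin D$ and $p(b)\in D$. Regard $a$ as $0$ and $b$ as $1$. If the clone contained both $\wedge$ and $\vee$, the terms $p(\bigvee_i(x_i\wedge y_i))$ would form a fork with $\alpha=(a,b)$ and $\beta=(b,a)$. So, by (F2), one of the $5$-ary operations $\bigwedge x_i$, $\bigvee x_i$, $\bigoplus x_i$ commutes with every member of the clone. This operation is cyclic and idempotent, so it preserves the stated relations.

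(2) The case $|B|=1$ is trivial. Otherwise use (1) and apply Lemma \ref{Solve} to the algebra on $B$, with $\mathcal D$ the family of all its subsets.
\end{proof}

\section{Refuting a Single Conclusion}\label{Markings}

A \emph{$B$-marking} of a term assigns an element of $B$ to each \emph{occurrence} of a variable. Different occurrences of one variable may receive different marks. A marking gives the term a value, and is accordingly true or false. A valuation $h$ induces a marking $h^\varphi$ of $\varphi$.

A family $\mathcal F$ of marked terms is \emph{regular} if it is recognised by a finite tree automaton which reads the marks in place of the variables. The true markings form a regular family. By \cite{TW}, regular families are effectively the same as those definable in monadic second-order logic. We may therefore define regular families using truth, pointwise operations and comparisons, the left-to-right order of occurrences, and quantifiers over markings.

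A \emph{context} is a term with one hole. Given a marked context $E$, a context $C$, a marked term $s$ and a word $w=w_1\ldots w_m$ of markings of $C$, let $g_w$ be the marked term
\[E[C^{w_1}[\cdots C^{w_m}[s]\cdots]].\]
A \emph{pump} for $\mathcal F$ consists of such $E,C,s$ and two different markings $\alpha,\beta$ of $C$ with $g_w\in\mathcal F$ for all words $w$ over $\{\alpha,\beta\}$.

\begin{lemma}\label{Pump}
If a regular family $\mathcal F$ has no pump, the markings in $\mathcal F$ of a given term can be listed in polynomial time. From an automaton for $\mathcal F$ one can compute either a pump or such a listing algorithm.
\end{lemma}

\begin{proof}
Take a deterministic bottom-up automaton for $\mathcal F$ whose state at a marked leaf records the mark. Forgetting the marks gives a nondeterministic automaton whose accepting runs correspond bijectively to the markings in $\mathcal F$. Remove the states which occur in no accepting run.

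By \cite[Theorem 2.8]{GLN}, which builds on work of Weber, Seidl and Paul, either some context has two runs from a state at its hole to the same state at its root, or the number of accepting runs is polynomially bounded, and it is decidable which. In the first case the two runs come from different markings. Since the state occurs in an accepting run, we obtain a pump. In the second case each subterm has polynomially many runs to each state, because a fixed context extends them to accepting runs. All these runs can be listed from the leaves upwards.
\end{proof}

Pumps give forks in the following way.
\begin{itemize}
\item[$(*)$] Let a marking $\gamma$ of $C$ agree at each position with $\alpha$ or with $\beta$. Suppose that, for words $w$ over $\{\alpha,\beta,\gamma\}$, the marking $g_w$ is true iff $w$ contains $\gamma$. Then $M$ has a fork.
\end{itemize}
Indeed, replace the marks of $E$ and $s$ by names. In the $i$th copy of $C$, put $\bar x_i$ at the positions where $\gamma$ differs from $\alpha$, and $\bar y_i$ at the others.

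The next theorem is our main source of algorithms. The critical markings in its proof are the order duals of the pseudo-closed sets of Guigues and Duquenne \cite{GD}. We include proofs of the two properties of such sets that we need.

\begin{theorem}\label{Max}
Let $\preceq$ be a linear order on $B\subseteq A$ whose maximum operation preserves $\Pos(B)$. If $M$ has no fork, it is decidable in polynomial time whether given terms $\Gamma,\varphi$ have a $B$-valued countermodel.
\end{theorem}

\begin{proof}
Order the $B$-markings of $\varphi$ pointwise by $\preceq$, and write $\sqcup$ for pointwise maximum. Adjoin a new least element, and let $S$ consist of it and the true markings. Treating occurrences as distinct variables shows that $S$ is closed under $\sqcup$. So below every marking $g$ there is a greatest member $g^\circ$ of $S$.

Call $g$ \emph{saturated} if it is false and $g\sqcup s\in S$ for every $s\in S$ with $s\not\preceq g$. Call it \emph{critical} if it is saturated and no saturated $k\succ g$ has $k^\circ=g^\circ$.

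\begin{claim}\label{Cover}
For every false marking $d$ there is a critical $g$ with $d\preceq g$ and $d\not\preceq g^\circ$.
\end{claim}

Among the markings $k$ with $d\preceq k$ and $d\not\preceq k^\circ$, of which $d$ is one, choose one with $k^\circ$ maximal. Put $g_0=d\sqcup k^\circ$. Then $g_0^\circ=k^\circ$, so $g_0$ is false. Let $s\in S$ with $s\not\preceq g_0$, and put $g_1=g_0\sqcup s$. We have $g_1^\circ\succeq k^\circ\sqcup s\succ k^\circ$, so the choice of $k$ gives $d\preceq g_1^\circ$. Hence $g_1=d\sqcup k^\circ\sqcup s\preceq g_1^\circ$, that is, $g_1\in S$. Thus $g_0$ is saturated. Take a maximal saturated $g\succeq g_0$ with $g^\circ=g_0^\circ$.

\begin{claim}\label{Join}
If $g,g'$ are critical and incomparable, then $g\sqcup g'$ is true.
\end{claim}

Put $k=g\sqcup g'$. If $s\in S$ and $s\not\preceq g$, then $g\sqcup s\in S$. Also $g\sqcup s\not\preceq g'$, so $k\sqcup s\in S$. Suppose that $k$ is false. The observation just made shows that $k$ is saturated. Applied to $s=k^\circ$, it shows that $k^\circ\preceq g$, whence $k^\circ=g^\circ$. As $k\succ g$, this contradicts the criticality of $g$.

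\smallskip
The critical markings of all terms form a regular family. Suppose that it has a pump, and put $\gamma=\alpha\sqcup\beta$. The markings $g_{\alpha\beta}$ and $g_{\beta\alpha}$ are incomparable, so $g_{\gamma\gamma}$ is true by Claim \ref{Join}. Hence $\gamma\notin\{\alpha,\beta\}$, and $\alpha,\beta$ are incomparable. If a word $w$ over $\{\alpha,\beta,\gamma\}$ contains $\gamma$, replacing $\gamma$ throughout by $\alpha$, or throughout by $\beta$, gives two incomparable critical markings with maximum $g_w$. So $g_w$ is true, and $(*)$ gives a fork.

There is therefore no pump, and we can list the critical markings $g$ of $\varphi$. For each of them, the $B$-valued models $h$ of $\Gamma$ with $h^\varphi\preceq g$ are closed under $\sqcup$. Maximum is cyclic and preserves all subsets of $B$. So Lemma \ref{Solve} lets us compute the greatest such model $h_g$, if there is any. We test whether some $h_g$ makes $\varphi$ false.

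To see that this suffices, let $h$ be a $B$-valued countermodel and apply Claim \ref{Cover} to $d=h^\varphi$. For the resulting $g$ we have $d\preceq h_g^\varphi\preceq g$ and $d\not\preceq g^\circ$. Hence $h_g^\varphi$ is false.
\end{proof}

\begin{lemma}\label{Two}
Let $B$ consist of two $\leq$-incomparable values, and let $\Pos(B)$ be cyclic. Then one of the four operations in (F3) preserves $\Pos(B)$. If $M$ has no fork, it is decidable in polynomial time whether given terms $\Gamma,\varphi$ have a $B$-valued countermodel.
\end{lemma}

\begin{proof}
By \eqref{Up}, both singletons of $B$ are intersections of members of $\Pos(B)$. So the cyclic operation is idempotent, and (F3) gives the first assertion. The cases of $\wedge$ and $\vee$ fall under Theorem \ref{Max}. In the other two cases let $R$ and $S$ be the sets of $B$-valued models of $\Gamma$ and of $\varphi$, respectively, on the variables of the instance. We must test whether $R\subseteq S$. Lemma \ref{Solve} lets us find members of $R$ with prescribed values.

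In the majority case, $S$ is determined by its projections on at most two variables \cite{BP}. For each assignment to at most two variables choose an extension in $R$, if there is one. Then $R\subseteq S$ iff all chosen valuations lie in $S$.

In the remaining case, $R$ and $S$ are empty or are affine spaces over the two-element field. If $R\neq\varnothing$, choose $h_0\in R$. For each $i$ choose, if possible, a member of $R$ which first differs from $h_0$ at the $i$th variable. Together with $h_0$ these span $R$ affinely, so again it is enough to test the chosen valuations.
\end{proof}

\section{Proof of the Dichotomy}\label{Dichotomy}

By Theorem \ref{Fork} we may assume that $M$ has no fork. If $|A|\leq2$, Lemma \ref{Boolean} shows that $M$ is tractable. So let $A=\{a,b,c\}$.

If $(\Gamma,\varphi)$ has a countermodel, it has one, $h$, for which $\Th(h)$ is maximal among countermodels. Either the values of $h$ lie in a proper subalgebra, or $(h,\varphi)$ is a key. Countermodels in proper subalgebras are detected by Lemma \ref{Boolean}. Hence $M$ is tractable if it has no key.

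Suppose that $(g,\chi)$ is a key and $\Pos(A)$ is not cyclic. Then it is NP-hard to decide whether a finite set $\Pi$ of terms has a model. Choose the variables of $\Pi$ disjoint from those of $g$. By Lemma \ref{Names}, $\Pi$ has a model iff $(\Pi^\tau\cup\Delta_g,\chi)$ has a countermodel. So $M$ is hard.

It remains to treat matrices for which $\Pos(A)$ is cyclic. Let $f$ witness this, let $B_0$ be the set of maximal values, and choose $\rho:A\to B_0$ with $x\leq\rho(x)$. Since terms are monotone, the restriction of $\rho\circ f$ to $B_0$ shows that
\begin{equation}\label{Tops}
\Pos(B_0)\text{ is cyclic.}
\end{equation}
Up to renaming there are five partial orders on $A$.

\medskip\noindent
\textbf{Case 1.} No two values are comparable. Then $\varphi$ is false iff $\varphi\geq d$ for some $d\notin D$. By \eqref{Up} and Lemma \ref{Solve}, $M$ is tractable.

\medskip\noindent
\textbf{Case 2.} The order is linear. The members of $\Pos(A)$ are upward closed, hence preserved by maximum. By Theorem \ref{Max}, $M$ is tractable.

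\medskip\noindent
\textbf{Case 3.} $a<c$ and $b<c$, with $a,b$ incomparable. Put $B=\{a,b\}$. Let $\mathcal M$ be the regular family of false $A$-markings which are maximal in the pointwise order $\leq$.

In any pump for $\mathcal M$, the markings $\alpha$ and $\beta$ have $c$ at the same positions. For suppose that $\beta$, say, has $c$ at a position where $\alpha$ does not. Obtain $\gamma$ from $\alpha$ by raising that mark to $c$. Every $g_w$ with $\gamma$ in $w$ then lies strictly above a maximal false marking, so it is true, and $(*)$ gives a fork.

\smallskip
\textit{Case 3.1.} $\mathcal M$ has no pump. List the markings $g\in\mathcal M$ of $\varphi$. If there are valuations $h$ with $h^\varphi\leq g$, there is a greatest one. It gives each variable of $\varphi$ the least of its marks, and gives $c$ to the other variables. A countermodel exists iff one of these valuations is a model of $\Gamma$. So $M$ is tractable.

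\smallskip
\textit{Case 3.2.} $\Pos(B)$ is cyclic. Among the markings of a term in $\mathcal M$ which have the same set of $c$-positions, retain only the lexicographically first. The retained markings form a regular family. It has no pump, since $g_\alpha$ and $g_\beta$ would be different members with the same $c$-positions. We can therefore list all sets $Z$ of $c$-positions of markings of $\varphi$ in $\mathcal M$.

For each $Z$, substitute the name $c$ for every variable of the instance which has no occurrence in $\varphi$ outside $Z$. Then look for a $B$-valued countermodel by Lemma \ref{Two}. This finds a countermodel whenever there is one. Indeed, a countermodel $h$ satisfies $h^\varphi\leq g$ for some $g\in\mathcal M$. For the corresponding $Z$, raising the substituted variables to $c$ keeps this inequality and keeps $\Gamma$ true, while the other variables already have values in $B$. So $M$ is tractable.

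\smallskip
\textit{Case 3.3.} $\mathcal M$ has a pump and $\Pos(B)$ is not cyclic. We show that $M$ is hard.

If the partition $\{a,b\},\{c\}$ were a congruence, every term would either be constantly $c$ on $B^n$ or map $B^n$ into $B$. Then $\Pos(B)$ would be cyclic by Lemma \ref{Boolean}. So, after possibly interchanging $a$ and $b$, there is a unary term $q$ with $q(a)\in B$ and $q(b)=c$.

At some position of the pump, one of $\alpha,\beta$ has $a$ and the other has $b$. Take $m$ copies of $C$, and put $x_i$ at that position of the $i$th copy. Put new auxiliary variables at the other positions of the copies, and replace the marks of $E$ and $s$ by names. Write the resulting term as $G(x_1,\ldots,x_m)$, suppressing the auxiliary variables. For any values of the $x_i$ in $B$, the auxiliary variables can be evaluated so that $G$ is false but becomes true when any one $x_i$ is raised to $c$.

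It is NP-hard to decide whether a finite set $\Pi$ of terms in variables $p_1,\ldots,p_n$ has a $B$-valued model. Take as conclusion
\[G(a,b,q(a),p_1,\ldots,p_n).\]
Take as premisses $\Pi$ and $n+3$ copies of the conclusion, each with one argument changed: the third argument is changed to $q(b)$, and any other to $c$. Replace the names by $z_a,z_b,z_c$, and add $\Delta_\iota$ to the premisses.

A $B$-valued model of $\Pi$ extends to a countermodel. Conversely, in any countermodel each change of argument changes the value of $G$. Hence $z_a,z_b,z_c$ have distinct values, and no $p_i$ has the value of $z_c$. By Lemma \ref{Names} we may assume that $z_a,z_b,z_c$ have the values $a,b,c$. We then have a $B$-valued model of $\Pi$.

\medskip\noindent
\textbf{Case 4.} $c<a$ and $c<b$, with $a,b$ incomparable. Here $c\notin D$ and $B_0=\{a,b\}$. We show that $M$ is tractable.

It is enough to look for countermodels $h$ which are maximal in the pointwise order. Raising a variable of such an $h$ keeps $\Gamma$ true, so it makes $\varphi$ true. In particular, if some variable has value $c$, then $h(\varphi)=c$. Call a binary term $q$ a \emph{guard} if $q(c,c)=c$ and $q(x,y)\in D$ for all other pairs $(x,y)$.

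\smallskip
\textit{Case 4.1.} There is no guard. Then at most one variable has value $c$ under $h$. For if two had, replacing all the other variables of $\varphi$ by the names of their values would give a guard, by monotonicity. Try each way of substituting $c$ for at most one variable, and apply Lemma \ref{Two} to $B_0$, using \eqref{Tops}.

\smallskip
\textit{Case 4.2.} There is a guard $q$. Then, for every term $t$, the set $t^{-1}(c)$ is a product of subsets of $A$. Otherwise there are $\alpha,\beta\in t^{-1}(c)$ such that copying one coordinate of $\beta$ into $\alpha$ gives a tuple $\gamma\notin t^{-1}(c)$. Combining the name $c$ and $m$ copies of $t$ in disjoint variables by means of $q$ would then give a fork.

In particular, the markings which give $\varphi$ the value $c$ form a product $\prod_iU_i$, with one factor for each occurrence of a variable. The factors are computable in polynomial time: fix one mark and compute the possible values of the subformulae from the leaves upwards. If the product is nonempty, every $U_i$ contains $c$, by monotonicity. Let $U_p$ be the intersection of the factors at the occurrences of $p$, with $U_p=A$ if there are none.

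A maximal countermodel is either $B_0$-valued or gives $\varphi$ the value $c$. In the latter case, by maximality, it gives $c$ to exactly those variables $p$ for which $U_p=\{c\}$. So two applications of Lemma \ref{Two} suffice.

\medskip\noindent
\textbf{Case 5.} $a<b$, and $c$ is comparable with neither. Here $B_0=\{b,c\}$. Some unary term $p$ has $p(a)\notin D$ and $p(b)\in D$. Then $p(a)<p(b)$, so $a\notin D$ and $b\in D$. Call a binary term $j$ a \emph{join} if
\[j(a,a)=a,\qquad j(a,b)=j(b,a)=j(b,b)=b.\]

If there is no join, then a pointwise maximal countermodel gives $a$ to at most one variable, as in Case 4.1. So $M$ is tractable by \eqref{Tops} and Lemma \ref{Two}. Next suppose that $\Pos(A)$, together with the relations $t^{-1}(a)$ for all terms $t$, is cyclic. The formula $\varphi$ is false iff either $\varphi=a$, or $c\notin D$ and $\varphi\geq c$. So $M$ is tractable by \eqref{Up} and Lemma \ref{Solve}, with $\mathcal D=\{D,\{a\}\}$.

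We may thus assume that there is a join $j$, and that solving systems of conditions $t_i\in D$ and $s_i=a$ is NP-hard. Given such a system, let $\Pi$ consist of the $t_i$ and of the terms which express $s_i\geq a$ according to \eqref{Up}. Let $J$ combine the name $a$ and all the $s_i$ by means of $j$. Every model of $\Pi$ gives $J$ the value $a$ or $b$. The system is solvable iff $\Pi$ has a model with $J=a$.

\smallskip
\textit{Case 5.1.} $D=\{b\}$. Suppose that no key $(g,\chi)$ has $g(\chi)=a$. Then a countermodel with maximal theory either lies in a proper subalgebra or satisfies $\varphi\geq c$. So $M$ is tractable by Lemmas \ref{Boolean} and \ref{Solve}.

Otherwise take a key with $g(\chi)=a$, in variables not occurring in the system. Consider the premisses
\[\Pi^\tau\cup\Delta_g\cup\{j^\tau(\tau_b,J^\tau)\}\]
and the conclusion $j^\tau(\chi,J^\tau)$. A solution of the system, together with $g$, is a countermodel. Conversely, in any countermodel $\tau_b$ is true, so it has value $b$. Comparing the last premiss with the conclusion shows that $\chi$ does not have value $b$, so $\chi$ is false. By Lemma \ref{Names} we may assume that each $\tau_d$ has value $d$. Now $\chi\geq a$, because $p^\tau(\chi)\in\Th(g)$ for all $p\in P_a$. Hence $\chi=a$, and the falsity of the conclusion gives $J=a$. So $M$ is hard.

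\smallskip
For the last two subcases let $D=\{b,c\}$. Call $d\in D$ \emph{persistent} if $j(a,d)$ and $j(d,a)$ are both designated. The value $b$ is persistent. Call a two-element subset of $A$ \emph{visible} if it can be written as $\{x,y\}$ so that, for some unary term $q$, we have $q(x)=a$ and $q(y)$ is persistent.

\smallskip
\textit{Case 5.2.} All three pairs are visible. Let $x_i,y_i,q_i$, for $i=1,2,3$, witness this. Take as conclusion
\[j\bigl(q_1(x_1),j(q_2(x_2),j(q_3(x_3),J))\bigr).\]
Take as premisses $\Pi$ and the three copies of the conclusion in which one $q_i(x_i)$ is changed to $q_i(y_i)$. Replace the names by $z_a,z_b,z_c$, and add $\Delta_\iota$.

Under a solution of the system, together with $\iota$, the conclusion has value $a$. Each changed copy is true: either $q_i(y_i)=b$ and the copy has value $b$, or $q_i(y_i)=c$ and both designated values are persistent. Conversely, in any countermodel $z_a,z_b,z_c$ have distinct values. By Lemma \ref{Names} we may assume that these are $a,b,c$. The falsity of the conclusion then gives $J=a$. So $M$ is hard.

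\smallskip
\textit{Case 5.3.} Some pair is not visible. Since $M$ is reduced, $c$ is not persistent. Hence one of $j(a,x)$ and $j(x,a)$ is a term $r(x)$ with $r(a)=r(c)=a$ and $r(b)=b$. It makes $\{a,b\}$ and $\{b,c\}$ visible, so $\{a,c\}$ is not visible. It follows that $q(a)=b$ iff $q(c)=b$ for every unary term $q$, since otherwise $r\circ q$ would make $\{a,c\}$ visible.

Order $A$ linearly by $c\prec a\prec b$. We show that the maximum of this order preserves $\Pos(A)$. Let $t$ be a term. The set $t^{-1}(b)$ is $\preceq$-upward closed. Indeed, changing an argument from $c$ to $a$ keeps the value $b$ by what we have just shown, and changing it from $a$ to $b$ does so by monotonicity.

The term $j(r(x),j(r(y),r(z)))$ is true iff one of its arguments is $b$. Of the four operations in (F3), only the maximum for $c\prec b$ preserves this relation on $B_0$. By \eqref{Tops} and Lemma \ref{Two}, this maximum preserves $\Pos(B_0)$. By \eqref{Up} it then preserves $t^{-1}(c)\cap B_0^n$. The map $\rho$, which sends $a$ to $b$ and fixes $b$ and $c$, commutes with the maximum for $\preceq$. Also $t(\bar x)=c$ iff $t(\rho\bar x)=c$, since $t(\bar x)\leq t(\rho\bar x)$. So the whole of $t^{-1}(c)$ is closed under maximum.

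Thus $t^{-1}(D)$ is the union of an upward closed set and a set closed under maximum, and is itself closed under maximum. By Theorem \ref{Max}, $M$ is tractable.

\medskip\noindent
\textbf{Effectiveness.} It remains to check that the argument can be followed by an algorithm. The functions of a given arity definable by terms, or by formulae, can be computed by closing under the connectives. This gives the order and the reduced matrix, and decides all questions about guards, joins and visible pairs. To test whether one of our sets of relations is cyclic, compute the subalgebra $T$ from the proof of Lemma \ref{Solve} for each candidate $f$. Identifying variables with equal values turns a key into a key, with the same value of $\chi$. So only keys in at most three variables need be examined.

Finally, the absence of forks was used only to exclude three specific situations. The first is the presence of both lattice operations on a pair of values, in Lemma \ref{Boolean}, which is decidable. The second is the existence of certain pumps, in Theorem \ref{Max} and Case 3. There Lemma \ref{Pump} supplies either a pump, which we can inspect, or the listing algorithm that we need. The third is a set $t^{-1}(c)$ which is not a product, in Case 4.2. Such a set can be found with at most ten variables: keep the copied coordinate, and identify any other coordinates at which $\alpha,\beta$ have the same pair of values. If one of these tests produces a fork, the algorithm answers that $M$ is hard. Otherwise it gives the answer obtained above. This completes the proof of Theorem \ref{Main}.\qed

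\section{Comments on Particular Logics}\label{Comments}

We now use the values $0,u,1$ of \cite{IP}. The familiar logics surveyed there, such as $\mathbf K_3$, $\mathbf{LP}$, $\mathbf{PWK}$ and $\mathbf G_3$, have a conjunction and a disjunction which behave classically on $\{0,1\}$. They therefore have the fork used in Lemma \ref{Boolean}, and are hard.

For two values this fork accounts for all hard cases, but for three it does not. Let $D=\{1\}$, and let the only connective $x*y$ have value $1$ if $x\neq y$ and $0$ otherwise. Compound terms take values in $\{0,1\}$ and are affine on $\{0,1\}$, so no pair of values carries both lattice operations. Yet a graph is $3$-colourable iff the premisses $p*q$, one for each edge $\{p,q\}$, do not entail a new variable.

On the other side are the two matrices of Pa\l asi\'nska \cite{Palasinska}, which are not finitely axiomatisable by standard rules and are formalised by bisequents in \cite{IP}. In both, $D=\{1\}$, and $x\circ y$ is $u$ if $x\in X$ and $y=0$, and is $1$ otherwise. Here $X=\{0,1\}$ for one matrix and $X=\{1\}$ for the other. Both matrices are tractable, as can be seen directly.

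A compound formula never has value $0$, and its value is in $X$ iff it is true. So $(\psi\circ\chi')\circ\chi$ is true iff $\chi=0$ implies both $\chi'=0$ and $\psi\in X$. By induction, the truth of a formula is a conjunction of linearly many conditions
\[\text{if }p_1=\cdots=p_k=0\text{ then }q\in Y\qquad(k\geq0,\ Y\subseteq A).\]
To find a countermodel, choose the condition of the conclusion which is to fail. This restricts the possible values of some variables. Then apply a condition of the premisses whenever all its $p_i$ are forced to be $0$. If no variable runs out of values, give each a remaining value, nonzero where possible.

\section{Conclusion}\label{Conclusion}

The uniform proof theory of three-valued logics is matched by a uniform account of their complexity. For every choice of finitely many connectives and of designated values, consequence is in P or coNP-complete, and the tables effectively determine an alternative that holds.

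The theorem concerns consequence from finite sets of premisses, with formulae written as strings. It does not classify the sets of tautologies, or inputs given as circuits. Nor does it cover the two mixed relations which bisequents also express, no-counterexample consequence and liberal consequence. Our reductions compare a conclusion with its altered copies among the premisses, and so rely on one standard of designation being applied to both.

Finally, Theorems \ref{Fork} and \ref{Max} hold for any finite number of values, but the case analysis does not. It uses the fact that in a three-element order with a comparable pair every antichain has at most two members. Four-valued logics would require, among other things, a counterpart of Lemma \ref{Two} for three incomparable values.

\end{document}
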